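\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Cooperative Inference with Dependent Observations:\\ Optimal Rates and When Compactness Is Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of agents that learn a parameter by combining local Bayesian updates with geometric averaging of beliefs. Nedi\'c, Olshevsky and Uribe showed that, for independent agents and a compact set of hypotheses, the belief outside a Hellinger ball of radius $r$ decays exponentially at rate $r^2/16$. We allow arbitrary dependence among the agents and prove a non-asymptotic bound with the optimal rate $-2\log(1-r^2)$. We then determine exactly when compactness can be dropped. The agents learn over every set of hypotheses if and only if their observations do not share infinitely many well separated, nearly common events. Learning is then exponentially fast; otherwise, the beliefs can leave the truth almost surely. For observations with maximal correlation $\kappa$, the exact worst-case rate over all sets of hypotheses is $-\log(\kappa+(1-\kappa)(1-r^2)^2)$. If every pair of agents has a joint density, the full rate $-2\log(1-r^2)$ holds however strong the correlation is.
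\end{abstract}

\section{Introduction}

Sensors that monitor the same region are exposed to the same disturbances, and members of a social network often read the same sources. The observations in a distributed system are therefore seldom independent, and the agents rarely know their joint distribution. Non-Bayesian learning rules are attractive in this situation, since each agent needs a model of its own observations only.

Such rules have been studied extensively since the work of Jadbabaie et al.~\cite{jad12}, which already allows correlated signals when there are finitely many hypotheses. For geometric averaging and finitely many hypotheses, exponential rates are given in \cite{sha16,ned17,lal18}; see \cite{mat25} for a survey. Nedi\'c, Olshevsky and Uribe \cite{source}, building on Birg\'e \cite{bir15}, treated a continuum of hypotheses (see also \cite{uri22}). Their main result, \cite[Theorem~2]{source}, bounds the belief outside a Hellinger ball of radius $r$ by a multiple of $\exp(-kr^2/16)$, with high probability, after a transient time. It assumes independent agents, a compact set of hypotheses, bounded densities, Hellinger affinities bounded away from zero, and enough prior mass near the truth. Wu and Uribe \cite{wu} later obtained consistency, asymptotic normality and contraction rates for independent agents and finite-dimensional parameters.

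Independence and compactness are related. Suppose the agents have identical models and the network mixes in one step. If the agents are independent, their beliefs are essentially posteriors with the likelihood raised to the power $1/n$. Such fractional posteriors concentrate without any covering condition \cite{wal01,zha06,bha19}. If the agents all receive the same observation, their beliefs are ordinary posteriors, which can be inconsistent without a covering condition \cite{bar99}. Results on generalized posteriors \cite{mil21,mil26} give sufficient conditions in terms of the model and the prior. We are not aware of earlier work that identifies which joint distributions of the observations behave in the first way and which in the second.

Our main contribution, Theorem~\ref{thm:main}, answers this question. We call a joint distribution \emph{redundant} if the agents can agree, without communicating and with vanishing error, on an infinite sequence of well separated events. If it is not redundant, the beliefs concentrate exponentially fast for every set of hypotheses. If it is redundant, there are a model and a prior with polynomial mass near the truth for which every agent fails almost surely.

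We also find the optimal rates in three cases. They are expressed through
\begin{equation}\label{eq:beta}
\beta_\kappa(r)=-\log\left(\kappa+(1-\kappa)(1-r^2)^2\right),\qquad\text{so that}\qquad \beta_0(r)=-2\log(1-r^2)\ge 2r^2 .
\end{equation}
For compact sets of hypotheses the rate is $\beta_0(r)$ under any dependence (Theorem~\ref{thm:compact}). This is more than $32$ times the rate of \cite{source}, and it needs no bounds on densities or affinities. For arbitrary sets of hypotheses the rate is $\beta_\kappa(r)$ when the maximal correlation is $\kappa$ (Theorem~\ref{thm:corr}), and it is $\beta_0(r)$ when all pairs of agents have joint densities (Theorem~\ref{thm:dens}). None of these rates can be increased in the worst case. The bounds in Theorems~\ref{thm:compact} and~\ref{thm:corr} are explicit. The constants in Theorems~\ref{thm:dens} and~\ref{thm:main} are not explicit, but they depend only on the joint distribution, the radius and the accuracy.

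Our proofs adapt the square-root argument of Walker \cite{wal04} and the use of convex sets of alternatives by Schwartz and Le Cam \cite{sch65,lec73}. The key step for Theorem~\ref{thm:main} is modeled on a maximality argument that Marrakchi \cite{mar18} used in ergodic theory.

Section~\ref{sec:setup} describes the observation model and the learning rule. Section~\ref{sec:rates} develops a general concentration bound, applies it to the three cases above, and ends with the main theorem. Section~\ref{sec:concl} lists open problems.

\medskip
\noindent\textbf{\textit{Notation}}: Subscripts $k,t$ refer to time, and $i,j,l$ usually refer to agents. We write $[A]_{ij}$ or $a_{ij}$ for matrix entries, $\one_B$ for the indicator of a set $B$, $B^c$ for its complement, and $\triangle$ for symmetric difference. We set $y_+=\max\{y,0\}$ and $0^0=1$. The symbol $\|\cdot\|$ denotes the Euclidean norm, the $L^2$ norm or the spectral norm.

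\section{Problem Setup}\label{sec:setup}

There are $n\ge2$ agents. The vectors $X_k=(X^1_k,\dots,X^n_k)$, $k\ge1$, are independent, with a common distribution $\bP$ on a product $\X=\prod_j\X^j$ of measurable spaces. Agent $j$ observes $X^j_k$, whose distribution is $P^j$. In \cite{source} one has $\bP=\prod_jP^j$. Here $\bP$ is any distribution with these marginals. We identify functions on $\X^j$ with functions on $\X$ that depend only on the $j$-th coordinate, and for a function $f$ on $\X$ we write $\E f=\int f\,d\bP$.

A \emph{model} consists of a measurable space $\Theta$ and distributions $P^j_\theta$ on $\X^j$, with densities $p^j_\theta(x)$ with respect to $\sigma$-finite measures $\lambda^j$. The densities are jointly measurable in $(\theta,x)$, and there is a $\theta^*\in\Theta$ with $P^j_{\theta^*}=P^j$ for all $j$. We put no topology on $\Theta$. The likelihood ratios $L^j_\theta=p^j_\theta/p^j_{\theta^*}$ are defined $\bP$-almost surely and satisfy $\E L^j_\theta\le1$.

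The agents start from a common prior $\mu_0$ and follow the rule of \cite{source},
\begin{equation}\label{eq:rule}
\frac{d\mu^i_{k+1}}{d\mu_0}(\theta)\ \propto\ p^i_\theta(X^i_{k+1})\prod_{j=1}^n\left(\frac{d\mu^j_k}{d\mu_0}(\theta)\right)^{a_{ij}},
\end{equation}
where $A=[a_{ij}]$ is a stochastic matrix. By induction, $\mu^i_k(B)=Z^i_k(B)/Z^i_k(\Theta)$, where
\begin{equation*}
Z^i_k(B)=\int_B\Lambda^i_k(\theta)\,d\mu_0(\theta),\qquad
\Lambda^i_k(\theta)=\prod_{t=1}^k\prod_{j=1}^nL^j_\theta(X_t)^{[A^{k-t}]_{ij}} .
\end{equation*}
The inequality of arithmetic and geometric means (AM--GM) gives $\E\Lambda^i_k(\theta)\le1$, so $Z^i_k(\Theta)$ is almost surely finite. Its positivity will follow from Lemma~\ref{lem:den}.

As an example, suppose sensor $j$ measures its distance $c^j$ to a source as
\begin{equation}\label{eq:sensors}
X^j_k=c^j+W_k+\epsilon^j_k,
\end{equation}
where $W_k$ is a disturbance common to all sensors and $\epsilon^j_k$ is private noise. If $\theta$ describes both the location of the source and the unknown noise densities, then the agents are dependent and the set of hypotheses need not be compact. We return to this example after Theorem~\ref{thm:main}.

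\section{Belief Concentration Rates}\label{sec:rates}

After two subsections of background, we reduce belief concentration to a covering problem that involves a single observation and no network. We solve that problem first for compact sets of hypotheses, where the argument is short, and then for arbitrary sets. Throughout, $r\in(0,1)$.

\subsection{Background: Hellinger Balls and Coverings}

The squared Hellinger distance between distributions with densities $p$ and $q$ is $h^2=1-\int\sqrt{pq}$. It is convex in each argument. As in \cite{source}, we use
\[
d(\theta,\vartheta)=\Big(\frac1n\sum_{j=1}^nh^2(P^j_\theta,P^j_\vartheta)\Big)^{1/2},\qquad
\B_R(\vartheta)=\{\theta: d(\theta,\vartheta)\le R\},\qquad \B_R=\B_R(\theta^*).
\]
The same formula defines a metric on all $n$-tuples of distributions. If a distribution $Q$ has likelihood ratio $L$ with respect to $P^j$, then $\E L\le 1$, and hence
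\begin{equation}\label{eq:hell}
\E\sqrt L=1-h^2(Q,P^j),\qquad \E(\sqrt L-1)^2\le2h^2(Q,P^j).
\end{equation}

The sets in our coverings need not have small diameter. We measure them as follows.

\begin{definition}\label{def:adm}
Let $G_\theta=\prod_j(L^j_\theta)^{1/n}$. The \emph{pooled affinity} of a measurable set $F\subseteq\Theta$ is
\[
\rho(F)=\sup_\pi\ \E\Big(\int G_\theta\,d\pi(\theta)\Big)^{1/2},
\]
where $\pi$ ranges over the probability measures on $F$, and $\rho(\emptyset)=0$. A pair $(M,\beta)$ is \emph{admissible} if $\B_r^c$ is covered by at most $M$ measurable sets $F$, each with $\rho(F)^2\le e^{-\beta}$.
\end{definition}

There are two basic bounds on $\rho$. First, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\rho(F)^2\le\sup_{\theta\in F}\E G_\theta\le1 .
\end{equation}
Second, let $P^j_\pi=\int P^j_\theta\,d\pi$ and $L^j_\pi=\int L^j_\theta\,d\pi$. H\"older's inequality and AM--GM give $(\int G_\theta\,d\pi)^{1/2}\le\prod_j(L^j_\pi)^{1/(2n)}\le\frac1n\sum_j(L^j_\pi)^{1/2}$. Therefore
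\begin{equation}\label{eq:convex}
\rho(F)\le1-\inf_\pi\frac1n\sum_{j=1}^nh^2(P^j_\pi,P^j).
\end{equation}

We will also use the quadratic form $S(v)=\frac1{n(n-1)}\sum_{j\ne l}v_jv_l$. For $v\in[0,\infty)^n$, AM--GM and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:means}
\prod_jv_j^{2/n}\le S(v)\le\Big(\frac1n\sum_jv_j\Big)^2\le\frac1n\sum_jv_j^2 .
\end{equation}

\subsection{Background: Assumptions on the Network and the Initial Beliefs}

We keep the network assumption of \cite{source}.

\begin{assumption}\label{as:graph}
The matrix $A$ is doubly stochastic and has a positive diagonal. Its positive off-diagonal entries correspond to the edges of a connected undirected graph.
\end{assumption}

Let $J$ be the matrix with all entries $1/n$, and let $\delta=\|A-J\|$. Under Assumption~\ref{as:graph} we have $\|A\|=1$ and $\delta\le1-a_{\min}/(4n^2)$, where $a_{\min}$ is the smallest positive entry of $A$ \cite{ned09}. The network enters our bounds only through the separation distances \cite{ald87} and their sum,
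\[
s_m=1-n\min_{i,j}[A^m]_{ij}\in[0,1],\qquad \tau=\sum_{m\ge0}s_m .
\]
Each row of $A^m$ has entries $(1-s_m)/n+s_mq_j$ for some probability vector $q$. Since $\|A^m-J\|\le\delta^m$, we have $s_m\le\min\{1,n\delta^m\}$. Splitting the sum at $m=\lceil\log n/(1-\delta)\rceil$ gives
\[
\tau\le\frac{2+\log n}{1-\delta}.
\]

We always suppose that $\mu_0(\B_R)>0$ for all $R>0$, and we write $\phi(u)=-\log\mu_0(\B_{\sqrt u})$. This function is nonincreasing. To turn our bounds into rates we use one of two conditions.

\begin{assumption}\label{as:prior}
We have $u\,\phi(u)\to0$ as $u\to0$.
\end{assumption}

\begin{assumption}\label{as:int}
We have $\int_0^1\phi(u)\,du<\infty$.
\end{assumption}

Assumption~\ref{as:prior} is a restatement of \cite[Assumption~5]{source}, and Assumption~\ref{as:int} implies it. Both hold if $\mu_0(\B_R)$ is bounded below by a multiple of a power of $R$.

We say that the beliefs \emph{concentrate at rate $\beta$} if, for every $\beta'<\beta$, the inequality $\max_i\mu^i_k(\B_r^c)\le e^{-\beta'k}$ holds with probability tending to one. They do so \emph{almost surely} if, with probability one, this inequality holds for all large $k$.

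\subsection{From Coverings to Concentration}

Our first lemma bounds the numerator of the belief. It is a network version of the argument in \cite{wal04}.

\begin{lemma}\label{lem:num}
Let Assumption~\ref{as:graph} hold. For every measurable $F\subseteq\Theta$, every agent $i$ and every $k>\tau$,
\[
\E\sqrt{Z^i_k(F)}\le\sqrt{\mu_0(F)}\,\rho(F)^{k-\tau}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $k$, and let $W_{t,\theta}=\prod_j(L^j_\theta)^{[A^{k-t}]_{ij}}$. With $s=s_{k-t}$ we can write $W_{t,\theta}=G_\theta^{1-s}H_\theta^s$, where $H_\theta=\prod_j(L^j_\theta)^{q_j}$ for a probability vector $q$. By AM--GM, $\E H_\theta\le1$. For a probability measure $\pi$ on $F$, we apply H\"older's inequality first under $\pi$ and then under $\bP$ to get
\begin{equation}\label{eq:step}
\E\Big(\int W_{t,\theta}\,d\pi\Big)^{1/2}
\le\Big[\E\Big(\int G_\theta\,d\pi\Big)^{1/2}\Big]^{1-s}\Big[\E\Big(\int H_\theta\,d\pi\Big)^{1/2}\Big]^{s}\le\rho(F)^{1-s}.
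\end{equation}

Let $I_t=\int_F\prod_{u\le t}W_{u,\theta}(X_u)\,d\mu_0$, so that $I_0=\mu_0(F)$ and $I_k=Z^i_k(F)$. These variables are almost surely finite. If $I_{t-1}=0$, then $I_t=0$. Otherwise $I_t=I_{t-1}\int W_{t,\theta}(X_t)\,d\pi$ for a probability measure $\pi$ on $F$ determined by $X_1,\dots,X_{t-1}$. Since $X_t$ is independent of these vectors, Eq.~\eqref{eq:step} gives $\E\sqrt{I_t}\le\rho(F)^{1-s_{k-t}}\,\E\sqrt{I_{t-1}}$. The exponents add up to at least $k-\tau$, and $\rho(F)\le1$.
\end{proof}

Next we bound the denominator. As in \cite{bir15,source}, we use a ball of radius of order $(nk)^{-1/2}$. Those papers compare product measures, which is not possible here because a hypothesis specifies only marginals. We use a maximal inequality instead.

\begin{lemma}\label{lem:den}
Let Assumption~\ref{as:graph} hold, let $R>0$, and let $T\ge1$ be an integer. With probability at least $1-4nTR^2$,
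\[
Z^i_k(\Theta)\ge\tfrac14e^{-8}\mu_0(\B_R)\qquad\text{for all $i$ and all $k\le T$.}
\]
\end{lemma}

\begin{proof}
We may assume that $x=nTR^2\le1/4$. Fix $\theta\in\B_R$, and let $Y_t\in\mathbb R^n$ have coordinates $Y^j_t=L^j_\theta(X_t)^{1/2}-1$. By Eq.~\eqref{eq:hell},
\[
\sum_j|\E Y^j_t|\le nR^2,\qquad \E\|Y_t\|^2\le2nR^2 .
\]
By Markov's inequality, $\Sigma=\sum_{t\le T}\|Y_t\|^2$ exceeds $4/5$ with probability at most $5x/2$.

Define $V_0=0$ and $V_k=AV_{k-1}+Y_k-\E Y_k$. Since $\|A\|=1$,
\[
\E\left[\|V_k\|^2\mid X_1,\dots,X_{k-1}\right]\le\|V_{k-1}\|^2+2nR^2 .
\]
Thus $\|V_k\|^2+2n(T-k)R^2$, $0\le k\le T$, is a nonnegative supermartingale that starts at $2x$. By the maximal inequality, $\max_{k\le T}\|V_k\|>2$ has probability at most $x/2$.

Suppose that neither event occurs. Then $|Y^j_t|<0.9$ for all $j$ and all $t\le T$. Since $\log(1+y)\ge y-2y^2$ for $y\ge-0.9$, we obtain for all $i$ and all $k\le T$
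\[
\log\Lambda^i_k(\theta)\ge2\sum_{t\le k}\sum_j[A^{k-t}]_{ij}Y^j_t-4\Sigma\ge-2\|V_k\|-2x-4\Sigma\ge-8 .
\]
So for each $\theta\in\B_R$ this conclusion fails with probability at most $3x$. By Fubini's theorem and Markov's inequality, the set of $\theta\in\B_R$ for which it fails has prior mass above $\frac34\mu_0(\B_R)$ with probability at most $4x$. Integrating $\Lambda^i_k$ over the remaining $\theta\in\B_R$ proves the lemma.
\end{proof}

Letting $R\to0$ shows that $Z^i_k(\Theta)>0$ almost surely, so Eq.~\eqref{eq:rule} is well defined. We now combine the two lemmas.

\begin{proposition}\label{prop:gen}
Let Assumption~\ref{as:graph} hold, let $(M,\beta)$ be admissible, and let $\sigma\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $k>\tau$ and $R_k=\sqrt{\sigma/(8nk)}$. With probability at least $1-\sigma$,
\begin{equation}\label{eq:bound}
\mu^i_k(\B_r^c)\le\frac{e^{11}n^2M}{\sigma^2\,\mu_0(\B_{R_k})}\,e^{-\beta(k-\tau)}\qquad\text{for all }i.
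\end{equation}
\item[(b)] Let $\{R_k\}$ instead be a positive nonincreasing sequence with $\sum_kR_k^2\le\sigma/(32n)$. With probability at least $1-\sigma$, Eq.~\eqref{eq:bound} holds simultaneously for all $k>\tau$, with its right side multiplied by $k^2(k+1)^2$.
\item[(c)] Under Assumption~\ref{as:prior} the beliefs concentrate at rate $\beta$. Under Assumption~\ref{as:int} they do so almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\rho$ is monotone under inclusion, we may take the covering sets $F_m$ to be disjoint. Lemma~\ref{lem:num} and the Cauchy--Schwarz inequality give
\[
\E\sqrt{Z^i_k(\B_r^c)}\le\sum_m\sqrt{\mu_0(F_m)}\,e^{-\beta(k-\tau)/2}\le\sqrt M\,e^{-\beta(k-\tau)/2}.
\]
By Markov's inequality and a union bound, $Z^i_k(\B_r^c)\le(2n/\sigma)^2Me^{-\beta(k-\tau)}$ for all $i$, with probability at least $1-\sigma/2$. Now apply Lemma~\ref{lem:den} with $T=k$ and $R=R_k$, and note that $16e^8\le e^{11}$.

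(b) In the bound on the numerator, replace $\sigma$ by $\sigma/(k(k+1))$ and sum over $k$. For the denominator at times $2^m\le k<2^{m+1}$, apply Lemma~\ref{lem:den} with $T=2^{m+1}$ and $R=R_{2^m}\ge R_k$. These applications fail with total probability at most $8n\sum_{m\ge0}2^mR_{2^m}^2\le16n\sum_kR_k^2\le\sigma/2$.

(c) Under Assumption~\ref{as:prior}, the radii in (a) satisfy $\phi(R_k^2)=o(k)$ for each fixed $\sigma$. This gives the first claim. Under Assumption~\ref{as:int}, fix $\gamma>0$ and let $u_k$ be the length of the interval $\{u\in(0,1]:\phi(u)>\gamma k\}$. Then $\sum_ku_k\le\gamma^{-1}\int_0^1\phi<\infty$. For small $c>0$, the sequence $R_k^2=\min\{u_k+k^{-2},c\}$ meets the condition in (b), and $\phi(R_k^2)\le\gamma k$ for all large $k$. Since $\gamma$ and $\sigma$ are arbitrary, the second claim follows.
\end{proof}

The next example shows that Assumption~\ref{as:int} cannot be weakened in the almost sure statement.

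\begin{example}\label{ex:prior}
Let the agents be independent, and let $\Theta=[0,1/4]\cup\{1\}$ with $\theta^*=0$. Let $P^j_\theta$ be uniform on $[\theta,1+\theta]$ for $\theta\le1/4$, and let $P^j_1$ be uniform on $[0,2]$. Then $d^2(\theta,0)=\theta$ on $\B_{1/2}=[0,1/4]$. On this ball $\Lambda^i_k(\theta)\le\one_{\{\theta\le X^i_k\}}$, while $\Lambda^i_k(1)=2^{-k}$. For any prior with $\mu_0(\{1\})>0$ it follows that
\[
\mu^i_k(\B_{1/2})\le2^ke^{-\phi(X^i_k)}/\mu_0(\{1\}).
\]
If Assumption~\ref{as:int} fails, then $\E\phi(X^i_k)=\infty$. The second Borel--Cantelli lemma then gives $\phi(X^i_k)>k$ infinitely often, so $\liminf_k\mu^i_k(\B_{1/2})=0$ almost surely.

This happens when $\phi(u)=1/(u\log(1/u))$ near zero, although all the assumptions of \cite[Theorem~2]{source} then hold. That theorem should therefore be read for each $k$ separately, like Proposition~\ref{prop:gen}(a).
\end{example}

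\subsection{Concentration for Compact Sets of Hypotheses}

For $\varepsilon\in(0,1)$, let $M_\varepsilon$ be the least number of balls of the form $\B_{\varepsilon d(\vartheta,\theta^*)}(\vartheta)$, with $\vartheta\in\B_r^c$, needed to cover $\B_r^c$. It is finite when $(\Theta,d)$ is totally bounded. This includes the setting of \cite{source}, where $\Theta$ is compact and the model is Hellinger continuous.

\begin{theorem}\label{thm:compact}
Let Assumption~\ref{as:graph} hold, let $\bP$ be arbitrary, and let $(\Theta,d)$ be totally bounded. For every $\varepsilon\in(0,1)$, the conclusions of Proposition~\ref{prop:gen} hold with $M=M_\varepsilon$ and $\beta=\beta_0((1-\varepsilon)r)$. In particular, the beliefs concentrate at rate $\beta_0(r)$ under Assumption~\ref{as:prior}, and almost surely so under Assumption~\ref{as:int}.
\end{theorem}

\begin{proof}
Let $F$ be one of the covering balls, with center $\vartheta$, and let $\pi$ be a probability measure on $F$. By convexity of $h^2$, the tuple $(P^j_\pi)_j$ is within distance $\varepsilon d(\vartheta,\theta^*)$ of $(P^j_\vartheta)_j$. Its distance from $(P^j)_j$ is therefore at least $(1-\varepsilon)r$. Eq.~\eqref{eq:convex} gives $\rho(F)\le1-(1-\varepsilon)^2r^2$, so the pair is admissible. For the last claim, let $\varepsilon\to0$.
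\end{proof}

To compare transient times, take $\varepsilon=1/2$. Then $\beta\ge r^2/2$, and $M_{1/2}$ is at most the total number $\sum_lK_l$ of balls in the covering of \cite{source}. As in that paper, let $K$ be such that $\mu_0(\B_{R_k})\ge e^{-kr^2/32}$ for $k\ge K$; our radius $R_k$ is larger than the one used there. Eq.~\eqref{eq:bound} gives $\max_i\mu^i_k(\B_r^c)\le e^{-kr^2/4}$, with probability at least $1-\sigma$, for each
\[
k\ge\max\Big\{K,\ 3\tau+\frac5{r^2}\log\frac{e^{11}n^2M_{1/2}}{\sigma^2}\Big\}.
\]
The network term $3\tau$ depends on neither the radius nor the model. The corresponding term in \cite{source} carries an extra factor $r^{-2}\log(1/\alpha)$, where $\alpha$ is the assumed lower bound on the affinities.

\subsection{Concentration under a Correlation Bound}

From now on $\Theta$ is arbitrary. We first measure dependence by an averaged form of the maximal correlation \cite{ren59}.

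\begin{definition}
The \emph{maximal correlation} $\kappa(\bP)$ is the least $\kappa\ge0$ such that
\[
\frac1{n(n-1)}\sum_{j\ne l}\E[f_jf_l]\le\frac\kappa n\sum_j\E f_j^2\qquad\text{for all } f_j\in L^2(P^j)\text{ with }\E f_j=0 .
\]
\end{definition}

This number is at most the largest maximal correlation between two agents, so $\kappa(\bP)\le1$. It vanishes when the agents are pairwise independent.

\begin{theorem}\label{thm:corr}
Let Assumption~\ref{as:graph} hold, let $\kappa\in[0,1]$, and let $\beta_\kappa(r)$ be as in Eq.~\eqref{eq:beta}.
\begin{enumerate}
\item[(a)] If $\kappa(\bP)\le\kappa$, then for every model the conclusions of Proposition~\ref{prop:gen} hold with $M=1$ and $\beta=\beta_\kappa(r)$.
\item[(b)] For every $\beta>\beta_\kappa(r)$ there are a distribution with $\kappa(\bP)=\kappa$, a countable model, and a prior with $\mu_0(\{\theta^*\})=1/2$, none depending on $A$, such that almost surely $\mu^i_k(\B_r^c)\ge e^{-\beta k}$ for all $i$ and all large $k$.
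\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\theta\in\B_r^c$. Let $v_j=(L^j_\theta)^{1/2}$ and $m_j=\E v_j$, so that $\bar m=\frac1n\sum_jm_j<1-r^2$. By Eq.~\eqref{eq:means},
\[
\E G_\theta\le\E S(v)=S(m)+\E S(v-m)\le\bar m^2+\frac\kappa n\sum_j(1-m_j^2)\le\kappa+(1-\kappa)\bar m^2 .
\]
Eq.~\eqref{eq:jensen} now gives $\rho(\B_r^c)^2\le e^{-\beta_\kappa(r)}$.

(b) Choose $q\in(0,(1-r^2)^2)$ such that $z=\kappa+(1-\kappa)q>e^{-\beta}$. Then choose $b\in(0,1)$ with $\sqrt q+\sqrt b<1-r^2$. An observation of agent $j$ is a sequence of bits $(\xi^j_m)_{m\ge1}$, and the vectors $(\xi^1_m,\dots,\xi^n_m)$ are independent over $m$. With probability $\kappa$ the coordinates of such a vector all equal one Bernoulli$(b)$ variable. Otherwise they are independent Bernoulli$(b)$ variables.

The functions $\chi^j_I=\prod_{m\in I}\big((\xi^j_m-b)/\sqrt{b(1-b)}\big)$, for finite sets $I$, form an orthonormal basis of $L^2(P^j)$. For $j\ne l$, the expectation $\E[\chi^j_I\chi^l_{I'}]$ equals $\kappa^{|I|}$ if $I=I'$, and zero otherwise. Hence $\E[f_jf_l]\le\kappa\|f_j\|\|f_l\|$ for centered functions, with equality for $f_j=\chi^j_{\{1\}}$. Thus $\kappa(\bP)=\kappa$.

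Let $\Theta=\{\theta^*,1,2,\dots\}$, where hypothesis $m$ has density
\[
L^j_m=q+(1-q)\xi^j_m/b\in[q,1/b]
\]
with respect to $P^j$. Since $\E(L^j_m)^{1/2}\le\sqrt q+\sqrt b<1-r^2$, every $m$ lies in $\B_r^c$. For a probability vector $w$, the two cases in the definition of the bits give $\E\prod_j(L^j_m)^{w_j}\ge\kappa+(1-\kappa)q=z$. So for fixed $i$ and $k$ the variables $\Lambda^i_k(m)$, $m\ge1$, are independent and identically distributed, are at most $b^{-k}$, and have mean at least $z^k$.

Split the positive integers into finite blocks $I_k$ with $|I_k|\ge2^k(bz)^{-2k}$, and spread prior mass $1/(2k(k+1))$ uniformly over $I_k$. By Chebyshev's inequality, the average of $\Lambda^i_k$ over $I_k$ is below $z^k/2$ with probability at most $4\cdot2^{-k}$. By the Borel--Cantelli lemma, almost surely $Z^i_k(\B_r^c)\ge z^k/(4k(k+1))$ for all $i$ and all large $k$. Since $Z^i_k(\B_r)=1/2$ and $z>e^{-\beta}$, the claim follows.
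\end{proof}

Suppose that in this construction we keep only the first bit of each agent and the two hypotheses $\theta^*$ and $1$. Then $\Lambda^i_k(1)\ge q^k$ whatever the joint distribution of the bits is, and $q$ can be arbitrarily close to $(1-r^2)^2$. Hence the rate $\beta_0(r)$ is optimal in Theorem~\ref{thm:compact}, and also in Theorem~\ref{thm:dens} below, even for independent agents.

\subsection{Concentration for Observations with Joint Densities}

The distribution in Theorem~\ref{thm:corr}(b) has correlation $\kappa$ in infinitely many orthogonal directions. We now show that the loss in rate disappears when pairs of agents have joint densities, even if $\kappa(\bP)=1$.

\begin{theorem}\label{thm:dens}
Let Assumption~\ref{as:graph} hold. Suppose that for all $j\ne l$ the distribution of $(X^j_1,X^l_1)$ has a density with respect to $P^j\otimes P^l$. For every $\varepsilon\in(0,r^2/3)$ there is a finite $M=M(\bP,r,\varepsilon)$ such that, for every model, the conclusions of Proposition~\ref{prop:gen} hold with this $M$ and $\beta=-2\log(1-r^2+3\varepsilon)$. In particular, the beliefs concentrate at rate $\beta_0(r)$ under Assumption~\ref{as:prior}, and almost surely so under Assumption~\ref{as:int}.
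\end{theorem}

\begin{proof}
Let $g_{jl}(x,y)=g_{lj}(y,x)$ be the joint densities. By dominated convergence and Markov's inequality, there is a constant $C$ for which the sets
\[
D_j=\Big\{x\in\X^j:\int(g_{jl}(x,y)-C)_+\,dP^l(y)\le\varepsilon^2\text{ for all }l\ne j\Big\}
\]
satisfy $\sum_jP^j(D_j^c)\le\varepsilon^2$. For $f=(f_j)_j$ in the Hilbert space $\mathcal H=\bigoplus_jL^2(P^j)$, define
\[
Q(f)=\frac1{n(n-1)}\sum_{j\ne l}\iint\min\{g_{jl}(x,y),C\}\,f_j(x)f_l(y)\,dP^j(x)\,dP^l(y).
\]
Bounded kernels define Hilbert--Schmidt operators, so $Q$ is weakly continuous on bounded subsets of $\mathcal H$. If each $f_j$ is nonnegative and vanishes outside $D_j$, then $f_jf_l\le(f_j^2+f_l^2)/2$ gives
\begin{equation}\label{eq:Q}
Q(f)\le\E S(f)\le Q(f)+\varepsilon^2\max_j\|f_j\|^2 .
\end{equation}

Let $\mathcal K$ be the set of $v\in\mathcal H$ such that $\frac1n\sum_j\E v_j\le1-r^2$ and, for each $j$, we have $v_j\ge0$, $\|v_j\|\le1$ and $v_j=0$ outside $D_j$. This set is closed, bounded and convex, hence weakly compact. For $u\in\mathcal K$, define a bounded linear map by $T_uv=(v_j/\sqrt{u_j+\varepsilon})_j$, and let
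\[
O_u=\{v\in\mathcal K:Q(T_uv)<1-r^2+\varepsilon\}.
\]
This set is weakly open in $\mathcal K$. It contains $u$, because Eqs.~\eqref{eq:Q} and~\eqref{eq:means} give $Q(T_uu)\le\E S(\sqrt u)\le\frac1n\sum_j\E u_j$. So finitely many of the sets $O_u$, say $M$, cover $\mathcal K$. This choice does not involve the model.

Now fix a model. For $\theta\in\B_r^c$, the tuple $v_\theta=((L^j_\theta)^{1/2}\one_{D_j})_j$ belongs to $\mathcal K$. The $M$ sets $F_u=\{\theta\in\B_r^c:v_\theta\in O_u\}$ therefore cover $\B_r^c$, and they are measurable by Tonelli's theorem. Fix one of them, and put $D=\prod_jD_j$ and $\psi=\prod_j(u_j+\varepsilon)^{1/n}$. By AM--GM, $\E\psi\le1-r^2+\varepsilon$. For $\theta\in F_u$, each component of $T_uv_\theta$ has squared norm at most $1/\varepsilon$. Hence Eqs.~\eqref{eq:means} and~\eqref{eq:Q} give
\[
\E[\one_DG_\theta/\psi]\le\E S(T_uv_\theta)\le1-r^2+2\varepsilon .
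\]
For a probability measure $\pi$ on $F_u$, the Cauchy--Schwarz inequality on $D$ and on $D^c$ yields
\[
\E\Big(\int G_\theta\,d\pi\Big)^{1/2}\le(\E\psi)^{1/2}\Big(\int\E[\one_DG_\theta/\psi]\,d\pi\Big)^{1/2}+\bP(D^c)^{1/2}\le1-r^2+3\varepsilon .
\]
Thus $(M,\beta)$ is admissible. For the last claim, let $\varepsilon\to0$.
\end{proof}

\subsection{A Necessary and Sufficient Condition for Arbitrary Sets of Hypotheses}

We now turn to general joint distributions. A \emph{local tuple} is a tuple $E=(E^1,\dots,E^n)$ of measurable subsets of $\X$, where $E^j$ depends only on the $j$-th coordinate. We think of $\one_{E^j}$ as the answer of agent $j$ to a yes-or-no question. The probability that the agents disagree is
\[
\partial(E)=\bP\Big(\bigcup_jE^j\setminus\bigcap_jE^j\Big).
\]
For componentwise countable unions we have $\partial(\bigcup_mE_m)\le\sum_m\partial(E_m)$.

\begin{definition}\label{def:red}
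The distribution $\bP$ is \emph{redundant} if there are $c>0$ and local tuples $E_1,E_2,\dots$ such that
\[
\partial(E_m)\to0\qquad\text{and}\qquad\bP(E^1_m\triangle E^1_{m'})\ge c\quad\text{for all }m\ne m'.
\]
\end{definition}

The choice of agent $1$ is immaterial, since $\partial(E_m)\to0$. Events on which the agents agree exactly make up the common information of G\'acs and K\"orner \cite{gac73}, and approximate agreement was studied by Witsenhausen \cite{wit75}. Definition~\ref{def:red} asks for an infinite supply of approximately common events. Without redundancy, such events can be described by a finite partition.

\begin{lemma}\label{lem:part}
Let $\bP$ not be redundant, and let $\varepsilon>0$. There are $\eta>0$ and a finite partition of $\X$ into cells of positive probability with the following property. For every local tuple with $\partial(E)\le\eta$, some union of cells $T$ satisfies $\bP(E^1\triangle T)\le\varepsilon$.
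\end{lemma}

\begin{proof}
Null cells can be merged into other cells, so positivity is no restriction. If the claim fails, we can successively choose $E_m$ with $\partial(E_m)\le1/m$ such that $\bP(E^1_m\triangle T)>\varepsilon$ for all $T$ in the algebra generated by $E^1_1,\dots,E^1_{m-1}$. Then $\bP$ is redundant.
\end{proof}

Lemma~\ref{lem:part} says nothing about events of very small probability. Such events matter, because a likelihood ratio can put much of its mass on them. The next lemma controls them outside one exceptional set. The idea is that many small, nearly common events could otherwise be merged into one that contradicts Lemma~\ref{lem:part}. Marrakchi \cite{mar18} merges small almost invariant sets in this way to derive a local spectral gap from strong ergodicity. Here nontrivial common events may exist, so we also keep track of how much of each cell has been used.

\begin{lemma}\label{lem:patch}
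Let $\bP$ not be redundant, and let $\gamma\in(0,1)$. There are a measurable set $\Gamma\subseteq\X$ with $\bP(\Gamma^c)\le\gamma$, and constants $b\in(0,1)$ and $C>0$, such that every local tuple with $\bP(E^1)\le b$ satisfies
\begin{equation}\label{eq:iso}
\bP(E^1\cap\Gamma)\le\gamma\,\bP(E^1)+C\,\partial(E).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:part} with $\varepsilon=\gamma^3/18$. Set $C=1/\eta$, $\zeta=\gamma/8$ and $b=\zeta\min_Q\bP(Q)$, where $Q$ ranges over the cells. For a measurable set $W$, let $\Gamma(W)$ be the union of the sets $Q\setminus W$ over the cells with $\bP(W\cap Q)\le\zeta\bP(Q)$. The set $\Gamma(W)$ shrinks as $W$ grows, and
\begin{equation}\label{eq:gammaW}
\bP(\Gamma(W)^c)\le(1+1/\zeta)\,\bP(W).
\end{equation}
Call a local tuple $E$ \emph{eligible} for $W$ if $\bP(E^1)\le b$ and
\begin{equation}\label{eq:elig}
\bP(E^1\cap\Gamma(W))>\gamma\,\bP(E^1)+C\,\partial(E).
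\end{equation}
We refer to the left side as its \emph{gain}.

Start with $W_0=\emptyset$. At step $m$, choose a tuple $E_m$ that is eligible for $W_{m-1}$ and whose gain is at least half the supremum of the gains of such tuples. If there is none, let all components of $E_m$ be empty. Put $W_m=W_{m-1}\cup E^1_m$. Finally, let $U=\bigcup_mE_m$ componentwise, and let $\Gamma=\Gamma(U^1)$.

The sets $N_m=E^1_m\cap\Gamma(W_{m-1})\subseteq W_m\setminus W_{m-1}$ are disjoint, so the gains $\bP(N_m)$ tend to zero. A tuple eligible for $U^1$ would have been eligible at every step, with gain at least $\bP(E^1\cap\Gamma)>0$. This contradicts the choice of $E_m$ for large $m$. Hence no tuple is eligible for $U^1$, which is Eq.~\eqref{eq:iso}.

It remains to bound $\bP(\Gamma^c)$. Let $N=\bigcup_mN_m\subseteq U^1$ and $z=\bP(N)$. Summing Eq.~\eqref{eq:elig} over the steps gives
\[
\bP(U^1)\le z/\gamma,\qquad\partial(U)\le z/C\le\eta .
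\]
The set $N_m$ meets a cell $Q$ only if $\bP(W_{m-1}\cap Q)\le\zeta\bP(Q)$. In that case $\bP(W_m\cap Q)\le\zeta\bP(Q)+b\le2\zeta\bP(Q)$. Since the sets $W_m$ increase, it follows that $\bP(N\cap Q)\le2\zeta\bP(Q)$ for every cell. By Lemma~\ref{lem:part}, some union of cells $T$ satisfies $\bP(U^1\triangle T)\le\varepsilon$. Therefore
\[
z\le\bP(N\cap T)+\varepsilon\le2\zeta\,\bP(T)+\varepsilon\le\frac\gamma4\Big(\frac z\gamma+\varepsilon\Big)+\varepsilon ,
\]
and so $z\le2\varepsilon$. Eq.~\eqref{eq:gammaW} now gives $\bP(\Gamma^c)\le(9/\gamma)(2\varepsilon/\gamma)=\gamma$.
\end{proof}

We can now cover the wrong hypotheses of any model. If the likelihood ratios of the agents differ noticeably, geometric averaging loses a fixed fraction of their mass. If they nearly coincide, one of finitely many fixed events detects the hypothesis.

\begin{lemma}\label{lem:cover}
Let $\bP$ not be redundant. There are $M<\infty$ and $\beta>0$, depending only on $\bP$ and $r$, such that $(M,\beta)$ is admissible for every model.
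\end{lemma}

\begin{proof}
Let $\gamma=r^2/10$, and take $\Gamma$, $b$ and $C$ from Lemma~\ref{lem:patch}. Then take $\eta$ and a partition from Lemma~\ref{lem:part} with $\varepsilon=\gamma b$. Define
\[
\Delta_*=\min\Big\{\gamma\eta,\frac\gamma{C+1}\Big\},\qquad\Delta_\theta=\E\Big[\max_jL^j_\theta-\min_jL^j_\theta\Big].
\]
Consider the measurable sets
\[
F_*=\{\theta:\Delta_\theta\ge\Delta_*\},\qquad F_T=\big\{\theta:\E[(1-L^1_\theta)\one_{T\cap\Gamma}]\ge r^2/2\big\},
\]
where $T$ ranges over the finitely many unions of cells. We bound their pooled affinities and then show that they cover $\B_r^c$.

\emph{The set $F_*$.} Let $v_j=(L^j_\theta)^{1/2}$, $\bar v=\frac1n\sum_jv_j$ and $\omega=\max_jv_j-\min_jv_j$. By Eq.~\eqref{eq:means},
\[
G_\theta\le\bar v^2=\frac1n\sum_jv_j^2-\frac1n\sum_j(v_j-\bar v)^2\le\frac1n\sum_jL^j_\theta-\frac{\omega^2}{2n}.
\]
Moreover, $\Delta_\theta\le2\,\E[\omega\max_jv_j]\le2(n\,\E\omega^2)^{1/2}$. Eq.~\eqref{eq:jensen} thus gives $\rho(F_*)^2\le1-\Delta_*^2/(8n^2)$.

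\emph{The sets $F_T$.} The inequality defining $F_T$ is preserved by mixtures. For a probability measure $\pi$ on $F_T$, Eq.~\eqref{eq:hell} gives
\[
r^2/2\le\E(1-L^1_\pi)_+\le2\,\E\big|1-(L^1_\pi)^{1/2}\big|\le2\sqrt2\,h(P^1_\pi,P^1).
\]
By Eq.~\eqref{eq:convex}, $\rho(F_T)\le1-r^4/(32n)$.

\emph{Covering.} Fix $\theta\in\B_r^c\setminus F_*$, and write $L=L^1_\theta$ and $\Delta=\Delta_\theta$. Some agent $j$ has $\E(1-L^j_\theta)_+\ge1-\E(L^j_\theta)^{1/2}>r^2$. Hence
\begin{equation}\label{eq:deficit}
\E(1-L)_+\ge r^2-\Delta .
\end{equation}
For $y\ge0$, let $E_y$ be the local tuple with $E^j_y=\{L^j_\theta>y\}$. The agents disagree on it exactly when $\min_jL^j_\theta\le y<\max_jL^j_\theta$, so
\begin{equation}\label{eq:coarea}
\int_0^\infty\partial(E_y)\,dy=\Delta .
\end{equation}
For $y\ge1/b$, Markov's inequality gives $\bP(E^1_y)\le b$. Integrating Eq.~\eqref{eq:iso} over these $y$ yields
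\begin{equation}\label{eq:tail}
\E[(L-1/b)_+\one_\Gamma]\le\gamma+C\Delta .
\end{equation}
Since $\Delta<\gamma\eta$, Eq.~\eqref{eq:coarea} also provides a $y\in[1-\gamma,1]$ with $\partial(E_y)\le\eta$. Let $D=\{L\le y\}$. By Lemma~\ref{lem:part} and complementation, some union of cells $T$ satisfies $\bP(D\triangle T)\le\gamma b$.

Put $\tilde L=\min\{L,1/b\}$. Then $|1-\tilde L|\le1/b$ everywhere, and $\tilde L=L\in[0,1]$ on $D$. We obtain
\begin{align*}
\E[(1-L)\one_{T\cap\Gamma}]
&\ge\E[(1-\tilde L)\one_{T\cap\Gamma}]-\gamma-C\Delta&&\text{by Eq.~\eqref{eq:tail}}\\
&\ge\E[(1-L)\one_{D\cap\Gamma}]-2\gamma-C\Delta&&\text{since }\bP(D\triangle T)\le\gamma b\\
&\ge\E[(1-L)\one_D]-3\gamma-C\Delta&&\text{since }\bP(\Gamma^c)\le\gamma\\
&\ge\E(1-L)_+-4\gamma-C\Delta&&\text{since }y\ge1-\gamma .
\end{align*}
By Eq.~\eqref{eq:deficit} and $(C+1)\Delta\le\gamma$, the last expression is at least $r^2-5\gamma=r^2/2$. Thus $\theta\in F_T$.
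\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\bP$ be any joint distribution of the observations.
\begin{enumerate}
\item[(a)] Suppose that $\bP$ is not redundant. For every $r\in(0,1)$ there are $M<\infty$ and $\beta>0$, depending only on $\bP$ and $r$, with the following property. For every model and prior, every matrix $A$ satisfying Assumption~\ref{as:graph}, every $\sigma\in(0,1)$ and every $k>\tau$, with probability at least $1-\sigma$,
\[
\mu^i_k(\B_r)\ge1-\frac{e^{11}n^2M}{\sigma^2\,\mu_0\big(\B_{\sqrt{\sigma/(8nk)}}\big)}\,e^{-\beta(k-\tau)}\qquad\text{for all }i.
\]
The beliefs concentrate at rate $\beta$ under Assumption~\ref{as:prior}, and almost surely so under Assumption~\ref{as:int}.
\item[(b)] Suppose that $\bP$ is redundant. There are $r>0$, a countable model with $1/2\le L^j_\theta\le3/2$, and a prior with $\mu_0(\B_R)\ge R^{12}/3$ for all $R\in(0,1]$, such that for every $A$ satisfying Assumption~\ref{as:graph},
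\[
\mu^i_k(\B_r)\to0\qquad\text{almost surely, for all }i.
\]
\end{enumerate}
Consequently, the beliefs concentrate on every Hellinger ball around $\theta^*$, for every model and every prior satisfying Assumption~\ref{as:prior}, if and only if $\bP$ is not redundant.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:cover} and Proposition~\ref{prop:gen}. For part (b) we use hypotheses that approach the truth weakly but not in Hellinger distance, which is also the mechanism of the centralized example in \cite{bar99}.

\emph{The model.} Take $c$ and $E_m$ from Definition~\ref{def:red}. After passing to a subsequence, $\one_{E^1_m}$ converges weakly in $L^2(\bP)$. The functions $f^j_m=\one_{E^j_{2m}}-\one_{E^j_{2m+1}}$ then satisfy
\begin{equation}\label{eq:fm}
|f^j_m|\le1,\qquad\|f^1_m\|^2\ge c,\qquad\|f^j_m-f^1_m\|\to0,\qquad f^j_m\to0\text{ weakly}.
\end{equation}
After discarding finitely many terms, every $f^j_m$ has variance at least $c/2$. Let $\Theta=\mathbb Z$ and $\theta^*=0$. For $m\ge1$, define densities with respect to $P^j$ by
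\[
L^j_m=1+\tfrac14(f^j_m-\E f^j_m),\qquad L^j_{-m}=1+2^{-m}(L^j_1-1).
\]
They take values in $[1/2,3/2]$. For such a density $L$, the squared Hellinger distance to $P^j$ is $\frac12\E[(L-1)^2/(1+\sqrt L)^2]$, which lies between $\frac1{10}\E(L-1)^2$ and $\frac12\E(L-1)^2$. With $c'=c/320$, this gives
\[
d^2(m,0)\ge c',\qquad c'4^{-m}\le d^2(-m,0)\le4^{-m}.
\]
Set $r=\sqrt{c'}/2$, so that all positive integers lie in $\B_r^c$.

\emph{The prior.} Let $W_{k,m}=\prod_{t\le k}\min_jL^j_m(X_t)$. The rows of $A^{k-t}$ sum to one, so $\Lambda^i_k(m)\ge W_{k,m}$ for every $A$ and $i$. By Eq.~\eqref{eq:fm}, $\min_jL^j_m\to1$ weakly in $L^2(\bP)$. For fixed $k$, the variables $W_{k,m}$ are uniformly bounded, and products of functions of the individual $X_t$ span a dense subspace of $L^2(\bP^{\otimes k})$. Hence $W_{k,m}\to1$ weakly as $m\to\infty$. By Mazur's lemma, a weak limit is a norm limit of convex combinations. So there is a finitely supported probability measure $\nu_k$ on the positive integers with
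\begin{equation}\label{eq:mazur}
\E\Big(\sum_m\nu_k(m)W_{k,m}-1\Big)^2\le2^{-k}.
\end{equation}
With $c_0=(2^{12}-1)/2$, define a probability measure by
\[
\mu_0(m)=\sum_{k\ge1}\frac{\nu_k(m)}{2k(k+1)},\qquad\mu_0(-m)=c_02^{-12m}\quad(m\ge1),\qquad\mu_0(0)=0 .
\]
For $R\in(0,1]$, choose $m\ge1$ with $R/2\le2^{-m}\le R$. Then $\mu_0(\B_R)\ge c_0(R/2)^{12}\ge R^{12}/3$.

\emph{The beliefs.} By Eq.~\eqref{eq:mazur}, Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $\sum_m\nu_k(m)W_{k,m}\ge1/2$ for all large $k$. For these $k$,
\[
Z^i_k(\B_r^c)\ge\frac1{4k(k+1)}.
\]
On the other hand, Eq.~\eqref{eq:convex} gives $\rho(\{-m\})\le1-c'4^{-m}$. Applying Lemma~\ref{lem:num} to these singletons, we obtain
\[
\E\sqrt{Z^i_k(\B_r)}\le\sqrt{c_0}\sum_{m\ge1}4^{-3m}\exp\big(-c'4^{-m}(k-\tau)\big)=O(k^{-3}).
\]
The last step holds because $\sum_{m\in\mathbb Z}(4^{-m}y)^3\exp(-c'4^{-m}y)$ is bounded over $y>0$. By Markov's inequality, $Z^i_k(\B_r)>k^{-3}$ has probability $O(k^{-3/2})$, which is summable. Therefore, almost surely, $\mu^i_k(\B_r)\le4(k+1)/k^2$ for all $i$ and all large $k$.
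\end{proof}

A single pair of agents can rule out redundancy for the whole network.

\begin{corollary}\label{cor:pair}
Suppose that for some $j\ne l$ the distribution of $(X^j_1,X^l_1)$ has a density $g$ with respect to $P^j\otimes P^l$. Then $\bP$ is not redundant, and Theorem~\ref{thm:main}(a) applies.
\end{corollary}

\begin{proof}
Otherwise there are functions as in Eq.~\eqref{eq:fm}, and $\liminf_m\E[f^j_mf^l_m]\ge c$. But $g$ is a limit in $L^1(P^j\otimes P^l)$ of finite sums of products of bounded functions of one variable. Since $f^j_m$ and $f^l_m$ are bounded by one and tend weakly to zero, $\E[f^j_mf^l_m]=\iint gf^j_mf^l_m\,dP^jdP^l\to0$. This is a contradiction.
\end{proof}

\begin{example}
Consider the sensors in Eq.~\eqref{eq:sensors}, and let $W_k$ have a continuous distribution function $\Phi$. Without private noise, each binary digit of $\Phi(W_k)$ is a function of the observation of any one sensor. Then $\bP$ is redundant, and learning fails for some model. Now let two of the sensors have Gaussian private noises of arbitrarily small positive variance, independent of each other and of $W_k$. Corollary~\ref{cor:pair} gives exponential concentration for every model and every prior satisfying Assumption~\ref{as:prior}. If all sensors have such noise, Theorem~\ref{thm:dens} gives the full rate $\beta_0(r)$.
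\end{example}

\begin{example}
Redundancy is not determined by exact common information or by maximal correlation. Suppose each agent observes one shared fair bit together with an independent private signal. Then there is a nontrivial common event and $\kappa(\bP)=1$, yet Theorem~\ref{thm:dens} applies.

In the other direction, let $n=2$, let $X^1$ be uniform on $[0,1)$, and let $X^2=X^1+\xi\sqrt2\bmod1$ for an independent fair bit $\xi$. Irrational rotations are ergodic, so every exactly common event is trivial. Choose integers $q_m\to\infty$ such that the distance from $q_m\sqrt2$ to $\mathbb Z$ tends to zero, and let $E^j_m=\{q_mX^j\bmod1<1/2\}$. Then $\partial(E_m)\to0$. Also $\one_{E^1_m}\to1/2$ weakly, so a subsequence satisfies Definition~\ref{def:red} with $c=1/4$. Thus $\bP$ is redundant.
\end{example}

\section{Conclusions}\label{sec:concl}

We have shown that geometric averaging of beliefs needs no independence among the agents when the set of hypotheses is compact, and we have found its optimal worst-case rate. For general sets of hypotheses, redundancy of the observations is the only obstruction to exponential concentration. Under a bound on the maximal correlation, or with pairwise joint densities, we have also determined the optimal rate.

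Several questions remain open. The number $M$ in Theorem~\ref{thm:dens} comes from weak compactness, and explicit bounds for correlated Gaussian noise would give explicit transient times at the full rate. We do not know a formula for the best rate in Theorem~\ref{thm:main}(a) for a given joint distribution. It would also be of interest to extend the characterization to observations that are dependent over time, and to agents whose models are misspecified.

\end{document}
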